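\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CML}{\mathrm{CML}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\odd}{\mathrm{odd}}

\title{Random orientations and approximation thresholds for convex multifacility location on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far Hirai's $2$-approximation algorithm for convex multifacility location on trees can be improved. Edges have unit length, and all inapproximability results assume the Unique Games Conjecture.

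When facilities are placed on the vertices of a tree and the costs are weighted $p$th powers of distances, we determine the approximation threshold for every $p>1$ and every bound on the degree. For squared distances it is $6/5$ if the degree is at most three, four or five. Without a degree bound it is $1.2204\ldots$, the least positive root of $5\alpha^3-14\alpha^2+8\alpha+2$. These thresholds are attained by rounding the L-convex relaxation with a Markov chain on the tree. Unconditionally, they are the integrality gaps of this relaxation.

We also treat Hirai's more general problem, in which facilities are confined to one color class of the tree. For a fixed convex cost $g$ with $g(0)=0<g(1)$, we give a ratio below $2$ if $g(t+1)/g(t)$ is bounded, and show that every ratio below $2$ is hard otherwise.
\end{abstract}

\section{Introduction}

A {\em convex multifacility location function} (Hirai~\cite{H}) on a tree $G$ is a function of $n$ vertices $x_1,\ldots,x_n$ of the form
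\begin{equation}\label{eqn:omega}
\omega(x)=\sum_{i,z} f_{iz}(d(x_i,z))+\sum_{i<j} g_{ij}(d(x_i,x_j)),
\end{equation}
where $d$ is the path metric, $z$ runs over the vertices, and $f_{iz}$ and $g_{ij}$ are nonnegative nondecreasing convex functions. The first sum ties new facilities to existing ones, and the second ties them to each other. The convexity of such objectives on trees goes back to Dearing, Francis and Lowe~\cite{DFL}. The simplest nonlinear example is a weighted sum of squared distances, which is the Dirichlet energy of a map from a graph to $G$.

We recall three facts on the minimization of $\omega$.
(1)~It is solvable in polynomial time if the costs are linear~\cite{Kolen}, if $G$ is a path~\cite{Ishikawa}, or if the slopes of the $g_{ij}$ change only at even integers~\cite{H}.
(2)~It has a $2$-approximation algorithm~\cite[Theorem 2.16]{H}. One allows facilities on midpoints of edges, solves the resulting {\em L-convex relaxation} by minimum cuts, and moves the facilities on midpoints toward a root. The same algorithm applies when facilities are confined to one color class of a tree, a more general problem that contains multiway cut.
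(3)~If a cost at distance one may be negligible compared with that at distance two, then the problem contains vertex cover (Example~\ref{ex:vc}). Hence, under the Unique Games Conjecture (UGC), no ratio below $2$ is valid for all convex costs at once~\cite{KR}.

Fact (3) does not apply to a given cost such as the squared distance. For that cost, as far as we know, neither a ratio below $2$ nor an explicit hardness factor has been published. Manokaran, Naor, Raghavendra and Schwartz~\cite{MNRS} and Ene, Vondr\'ak and Wu~\cite{EVW} showed that, for broad classes of labeling problems, integrality gaps of linear programs turn into hardness under the UGC. Their theorems leave the value of the gap to be found. For multiway cut this value is still unknown; see~\cite{BHPZ,CM} for recent bounds.

In this paper, we find the value for a family of location problems. The first part of the paper reduces the question to one on random orientations of a tree. We attach to a tree $T$ and a cost $g$ a number $\alpha(T,g)$, the least factor by which a random orientation must increase some cost in expectation. When facilities may use all vertices, this number is both the integrality gap of the L-convex relaxation and, under the UGC, the approximation threshold. The passage from a gap to hardness follows the principle of~\cite{MNRS,EVW}. The gap instance comes from the local optimality criterion and the persistency theorem of~\cite{H}.

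The second part, which is the main contribution, evaluates $\alpha(T,g)$. For $p$th powers of distances ($p>1$), with facilities on the vertices of an arbitrary tree, the threshold under the UGC is the unique $\alpha\in(1,2)$ with
\begin{equation}\label{eqn:intro}
2^p-2=\frac{2(\alpha-1)}{2-\alpha}\left(2+\sqrt{4-\frac{2}{\alpha}}\right).
\end{equation}
This gives $1.2204\ldots$ for $p=2$, and about $1.453$ for $p=3$. We obtain the threshold for every degree bound as well. For the bounds three, four and five it is $2-8/(2^p+6)$. The algorithm orients the edges from the root downward by a biased Markov chain. It achieves the same ratio for any mixture of convex costs whose {\em elasticity} is at most that of $t^p$. The lower bound comes from deep complete trees, on which we show that no random orientation is asymptotically better than this chain.

We next consider an arbitrary convex cost $g$ with $g(0)=0<g(1)$, assuming the UGC and ${\rm P}\neq{\rm NP}$. In the color-class setting, the factor $2$ can be improved for $g$ if and only if $g(t+1)/g(t)$ is bounded, and we determine the possible improvement up to a constant factor. When facilities may use all vertices, the same holds with $t$ restricted to odd integers. We do not determine exact thresholds in the color-class setting, since they would include that of multiway cut.

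Section~\ref{sec:orientation} contains the reduction to orientations, and Section~\ref{sec:threshold} contains the thresholds.

\paragraph{Notation.}
Trees are finite and have at least one edge. We write $t^+:=\max(t,0)$, and $[P]$ for the indicator of a statement $P$. A function on the nonnegative integers is extended to the nonnegative reals by linear interpolation. A {\em cost function} is a convex function $g$ on the nonnegative integers with $g(0)=0<g(1)$.

An algorithm receives the tree and tables of the functions, with rational entries or with real entries and unit-cost arithmetic. A randomized algorithm may use coins of fixed real bias, and its ratio refers to the expected cost. A task is {\em UG-hard} if it is NP-hard under the UGC~\cite{Khot}, which is stated in Section~\ref{subsub:hard}. A proof of the UGC has been announced in the preprint~\cite{UGT}; here we keep it as a hypothesis.

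\section{Random orientations}\label{sec:orientation}

In Section~\ref{subsec:prelim}, we recall the L-convex relaxation. In Section~\ref{subsec:constant}, we define $\alpha(T,g)$ and relate it to approximation (Theorem~\ref{thm:principle}). The proofs are in Section~\ref{subsec:proofs}.

\subsection{Preliminaries on L-convex relaxation}\label{subsec:prelim}

A {\em bicolored tree} is a tree $T$ with a proper coloring by a black class $B$ and a white class $W$. We write $T$ for its vertex set too. Let $d$ be {\em one half} of the path metric of $T$, so that vertices of the same color are at integer distance. The location problem on $T$ is to minimize (\ref{eqn:omega}) over $x\in B^n$, where $z$ runs over $B$. For a cost function $g$, let $\CML(T,g)$ be the case in which all $f_{iz}$ and $g_{ij}$ are nonnegative multiples of $g$.

For a tree $G$, its {\em subdivision} $G^*$ is the bicolored tree whose black vertices are the vertices of $G$ and whose white vertices are the midpoints of the edges of $G$. We identify an edge with its midpoint. The location problem on $G^*$ is the problem with facilities on the vertices of $G$.

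The {\em L-convex relaxation} $\bar\omega$ of $\omega$ is the function on $T^n$ given by the same formula (\ref{eqn:omega}). For $x\in T^n$, let ${\cal F}(x)$ be the set of $y\in T^n$ such that, for each $i$, either $y_i=x_i$, or $x_i$ is white and $y_i$ is a neighbor of $x_i$.

\begin{Thm}[{Hirai~\cite[Theorems 2.5, 2.10, 2.15, 2.16]{H}}]\label{thm:hirai}
\mbox{}
\begin{itemize}
\item[{\rm (1)}] A minimizer of $\bar\omega$ can be found in polynomial time.
\item[{\rm (2)}] If $x\in W^n$ minimizes $\bar\omega$ over ${\cal F}(x)$, then it minimizes $\bar\omega$ over $T^n$.
\item[{\rm (3)}] If $x$ minimizes $\bar\omega$, then ${\cal F}(x)\cap B^n$ contains a minimizer of $\omega$.
\end{itemize}
\end{Thm}

Let $u,v$ be distinct white vertices, and move them to neighbors $u',v'$. Then
\begin{equation}\label{eqn:move}
d(u',v')=d(u,v)-1+Y+Y',
\end{equation}
where $Y=1$ if $u'$ is off the path between $u$ and $v$, $Y=0$ otherwise, and $Y'$ is defined likewise for $v'$. {\em Rounding toward} $z\in B$ moves every white vertex to its neighbor closest to $z$. Under this rounding $Y=Y'=1$ is impossible, so no distance between white vertices increases. A term joining a white vertex to a black one at most doubles, since its relaxed value is the average of two nonnegative numbers and its rounded value is one of them. This is the $2$-approximation of~\cite{H}.

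\begin{Ex}[Vertex cover]\label{ex:vc}
Consider a graph on $\{1,\ldots,n\}$ properly colored with $\ell$ colors. Let $G$ be a star with one leaf for each color, and let $z_i$ be the leaf for the color of $i$. Put $\omega(x)=\sum_i d(x_i,z_i)+\sum_{ij}(d(x_i,x_j)-1)^+$, where $ij$ runs over the edges of the graph. If $x_i\neq z_i$, or if $x_i=z_i$ and some term $(d(x_i,x_j)-1)^+$ is positive, then moving $x_i$ to the center does not increase $\omega$. Hence minimizing $\omega$ is equivalent to finding a minimum vertex cover.
\end{Ex}

\subsection{The orientation constant}\label{subsec:constant}

Let $E$ be the set of white vertices of degree two in $T$, and assume $E\neq\emptyset$. For $T=G^*$, this is the edge set of $G$. An {\em orientation} is a map $\sigma:E\cup B\to B$ that fixes $B$ pointwise and sends each $e\in E$ to one of its two neighbors.

\begin{Def}
A random orientation $\sigma$ is {\em $\alpha$-good} for a function $g$ if
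\begin{equation}\label{eqn:good}
\EE\, g(d(\sigma(u),\sigma(v)))\leq\alpha\, g(d(u,v))\quad(u,v\in E\cup B).
\end{equation}
For a cost function $g$, the {\em orientation constant} $\alpha(T,g)$ is the least $\alpha$ for which an $\alpha$-good random orientation exists.
\end{Def}

For a cost function, (\ref{eqn:good}) applied to $e\in E$ and its neighbors reads
\begin{equation}\label{eqn:marginal}
1-\alpha/2\leq\Pr[\sigma(e)=z]\leq\alpha/2\quad(e\in E,\ z\mbox{ a neighbor of }e).
\end{equation}
This forces $\alpha\geq1$. Rounding toward a vertex shows $\alpha(T,g)\leq2$. Conversely, (\ref{eqn:marginal}) implies (\ref{eqn:good}) for every nonnegative function, except possibly when $u,v$ are distinct members of $E$.

Suppose that $T=G^*$ and that $\sigma$ is $\alpha$-good for all functions occurring in $\omega$. Apply $\sigma$ to each component of a minimizer $x^*$ of $\bar\omega$. Then
\begin{equation}\label{eqn:round}
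\EE\,\omega(\sigma(x^*))\leq\alpha\,\bar\omega(x^*)\leq\alpha\min\omega.
\end{equation}
The next theorem shows that, for $\CML(G^*,g)$, this is the best one can do.

\begin{Thm}\label{thm:principle}
Let $T$ be a bicolored tree with $E\neq\emptyset$, and let $g$ be a cost function.
\begin{itemize}
\item[{\rm (1)}] Some instance of $\CML(T,g)$ has $\min\bar\omega=1$ and $\min\omega\geq\alpha(T,g)$.
\item[{\rm (2)}] For every $\epsilon>0$, it is UG-hard to approximate $\CML(T,g)$ within $\alpha(T,g)-\epsilon$.
\end{itemize}
\end{Thm}

\subsection{Proofs}\label{subsec:proofs}

Throughout this section, $\alpha:=\alpha(T,g)$, and we normalize $g(1)=1$.

\subsubsection{Proof of Theorem~\ref{thm:principle} (1)}

We start from the minimax duality between rounding schemes and gap instances, as in~\cite{KKSTY}. Let $\Pi$ be the set of unordered pairs of distinct elements of $E\cup B$ that are not both black. Consider the zero-sum game in which one player picks an orientation $\sigma$, the other picks $uv\in\Pi$, and the first pays $g(d(\sigma(u),\sigma(v)))/g(d(u,v))$. Its value is $\alpha$.

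Let $w_{uv}$ be the probability of $uv$ in an optimal strategy of the second player, divided by $g(d(u,v))$. Define
\[
F(y):=\sum_{uv\in\Pi}w_{uv}\,g(d(y_u,y_v))\quad(y\in T^E),
\]
where $y_z:=z$ for $z\in B$. This is the relaxation of an instance of $\CML(T,g)$ with variables indexed by $E$. The point $\iota$ with $\iota_e=e$ has $F(\iota)=1$. Every orientation, viewed as a point of $B^E$, has value at least $\alpha$.

It remains to bound $F$ on the points of $B^E$ that are not orientations. Let $\sigma$ be an $\alpha$-good random orientation, and let $y\in{\cal F}(\iota)$. Each $y_e$ belongs to $E\cup B$, and $e\mapsto\sigma(y_e)$ is always an orientation. By (\ref{eqn:good}),
\[
\alpha\leq\EE\,F(\sigma(y))\leq\alpha F(y).
\]
So $\iota$ minimizes $F$ over ${\cal F}(\iota)$, and hence over $T^E$ by Theorem~\ref{thm:hirai}~(2). By Theorem~\ref{thm:hirai}~(3), the minimum of $F$ over $B^E$ is attained at an orientation. Therefore
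\begin{equation}\label{eqn:gap}
\min_{y\in T^E}F(y)=F(\iota)=1,\qquad \min_{y\in B^E}F(y)\geq\alpha.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:principle} (2)}\label{subsub:hard}

A {\em unique game} consists of a finite set $V$, a number $N$, and a rational probability distribution on triples $(u,v,\pi)$, where $u,v\in V$ are distinct and $\pi$ is a permutation of $\{1,\ldots,N\}$. Its {\em value} is the maximum of $\Pr[\pi(L(u))=L(v)]$ over labelings $L:V\to\{1,\ldots,N\}$. The UGC states that for every $\zeta>0$ there is $N$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For $\chi:\{\pm1\}^N\to\{0,1\}$, let $\Inf_i(\chi)$ be the probability that flipping the $i$th coordinate of a uniformly random point changes $\chi$. We use the following form of the theorem of Kahn, Kalai and Linial~\cite{KKL}; see~\cite[Section 9.6]{OD}.
\begin{quote}
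For $K,\gamma>0$ there is $\tau>0$, independent of $N$, with the following property. If $\chi$ takes each value with probability at least $\gamma$ and $\sum_i\Inf_i(\chi)\leq K$, then $\Inf_i(\chi)\geq\tau$ for some $i$.
\end{quote}

A {\em cut system} consists of a finite set $\Omega$ with a fixed-point-free involution $a\mapsto-a$, a rational probability measure $\mu$ invariant under the involution, and rational weights $\kappa_{ab}\geq0$ on pairs of points. For $\chi:\Omega\to\{0,1\}$, put
\[
\cut(\chi):=\sum_{ab}\kappa_{ab}[\chi(a)\neq\chi(b)],\qquad
\odd(\chi):=\mu\{a\mid\chi(a)\neq\chi(-a)\}.
\]
The next lemma is a variant of the multicut reduction of Chawla, Krauthgamer, Kumar, Rabani and Sivakumar~\cite{CKKRS}. We include their argument with the parameters that we need.

\begin{Lem}\label{lem:cut}
For every rational $\delta\in(0,1)$, it is UG-hard to distinguish the following two cases for a cut system.
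\begin{itemize}
\item[{\rm (Y)}] Some $\chi$ satisfies $\chi(-a)\neq\chi(a)$ for all $a$, and $\cut(\chi)\leq\delta$.
\item[{\rm (N)}] Every $\chi$ satisfies $\odd(\chi)\leq\delta+\cut(\chi)$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $K:=16/\delta^2$, and take $\tau$ for this $K$ and $\gamma=\delta/4$. Take an integer $M\geq32/(\delta\tau)$. Choose $\zeta>0$ smaller than both $\delta/(2M)$ and $(\delta/8)(\tau/(2K))^2$.

Consider a unique game with the corresponding $N$. We may assume that its distribution is invariant under $(u,v,\pi)\mapsto(v,u,\pi^{-1})$, so that $u$ and $v$ have the same marginal. Let $\Omega:=V\times\{\pm1\}^N$ and $-(v,y):=(v,-y)$. Let $\mu$ be the product of this marginal and the uniform measure. Write $\chi_v(y):=\chi(v,y)$ and
\[
I_v:=\sum_i\Inf_i(\chi_v),\qquad J_{uv\pi}:=\Pr_y[\chi_v(y)\neq\chi_u(y\circ\pi)],
\]
where $(y\circ\pi)_i=y_{\pi(i)}$. Define the weights $\kappa$ so that
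\[
\cut(\chi)=(\delta/2)\,\EE I_v+M\,\EE J_{uv\pi}.
\]
This takes polynomial time, since $N$ is a constant.

If a labeling $L$ has value at least $1-\zeta$, take $\chi_v(y):=[y_{L(v)}=1]$. Then $\cut(\chi)\leq\delta/2+M\zeta\leq\delta$, and (Y) holds.

Suppose that (N) fails for some $\chi$. Then $\odd(\chi)>\delta$ and $\cut(\chi)<1$. With probability at least $\delta/2$ over $u$, we have $\Pr_y[\chi_u(y)\neq\chi_u(-y)]\geq\delta/2$. In that case $\chi_u$ takes each value with probability at least $\delta/4$. By Markov's inequality, each of the events $I_u>K$, $I_v>K$ and $J_{uv\pi}>\tau/4$ has probability at most $\delta/8$. So, with probability at least $\delta/8$, a triple has $I_u,I_v\leq K$ and admits an index $i$ with
\[
\Inf_i(\chi_u)\geq\tau,\qquad\Inf_{\pi(i)}(\chi_v)\geq\tau-2J_{uv\pi}\geq\tau/2.
\]
Label each $v\in V$ independently by a uniformly random index of influence at least $\tau/2$ on $\chi_v$, or arbitrarily if there is none. When $I_v\leq K$ there are at most $2K/\tau$ such indices. Hence the value of the game is at least $(\delta/8)(\tau/(2K))^2>\zeta$.
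\end{proof}

We now prove the theorem. Let $m:=|T|$, and fix a small rational $\delta>0$. Increase the weights of $F$ slightly to rational numbers. By (\ref{eqn:gap}), we can keep $F(\iota)\leq1+\delta$, and $F\geq\alpha$ still holds on $B^E$.

Name the neighbors of each $e\in E$ as $e^0,e^1$. By (\ref{eqn:move}), each pair of distinct $e,f\in E$ has a sign $s_{ef}\in\{\pm1\}$ such that, for both $i=0,1$,
\[
d(e^i,f^i)=d(e,f)\ \mbox{ if }s_{ef}=1,\qquad d(e^i,f^{1-i})=d(e,f)\ \mbox{ if }s_{ef}=-1.
\]
Fix a linear order on $E$. Given a cut system, introduce variables $x_{e,a}\in B$ for $e\in E$ and $a\in\Omega$. Define
\begin{align*}
F_a(x)&:=\sum_{e\in E,\,z\in B}w_{ez}\,g(d(x_{e,a},z))+\sum_{e<f}w_{ef}\,g(d(x_{e,a},x_{f,s_{ef}a})),\\
Q(x)&:=\sum_{e\in E}\sum_{ab}\kappa_{ab}\,g(d(x_{e,a},x_{e,b})),\\
\omega(x)&:=\sum_{a\in\Omega}\mu(a)F_a(x)+2Q(x).
\end{align*}
This is an instance of $\CML(T,g)$ with rational weights.

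In case (Y), put $x_{e,a}:=e^{\chi(a)}$. Every distance in the second sum of $F_a$ equals $d(e,f)$. Since $\chi$ takes each value with probability $1/2$, the average of $g(d(x_{e,a},z))$ is $g(d(e,z))$. Hence
\[
\omega(x)=F(\iota)+2|E|\,\cut(\chi)\leq1+(2m+1)\delta.
\]

In case (N), take any $x$, and put $\chi_{e,z}(a):=[x_{e,a}=z]$. Then
\[
\sum_e\mu\{a\mid x_{e,a}\neq x_{e,-a}\}
=\frac12\sum_{e,z}\odd(\chi_{e,z})
\leq m^2\delta+\frac12\sum_{e,z}\cut(\chi_{e,z})
\leq m^2\delta+Q(x).
\]
If $x_{e,a}=x_{e,-a}$ for all $e$, then $F_a(x)=F((x_{e,a})_{e\in E})\geq\alpha$. Since $\alpha\leq2$, we obtain
\[
\omega(x)\geq\alpha(1-m^2\delta-Q(x))+2Q(x)\geq\alpha(1-m^2\delta).
\]
The ratio of the two bounds tends to $\alpha$ as $\delta\to0$. This completes the proof.

\section{Approximation thresholds}\label{sec:threshold}

In this section, we evaluate the orientation constant. Define the {\em elasticity} of a cost function $g$ by
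\[
\eta(g):=\sup_{t=1,2,\ldots}\frac{t\,(g(t+1)-g(t))}{g(t)}.
\]
For $g(t)=t^p$ with $p\geq1$, the quotient is $((1+s)^p-1)/s$ with $s=1/t$. By convexity it is largest at $t=1$, so $\eta(g)=2^p-1$. Our main result is the following.

\begin{Thm}\label{thm:main}
For $1<\eta<\infty$ and $k\in\{3,4,\ldots\}\cup\{\infty\}$, there is a number $\alpha_k(\eta)\in(1,2)$, defined by (\ref{eqn:balance}) below, with the following properties.
\begin{itemize}
\item[{\rm (1)}] There is a randomized polynomial time $\alpha_k(\eta)$-approximation algorithm for the location problem on $G^*$, where $G$ is any tree of maximum degree at most $k$ and each nonzero $g_{ij}$ is a cost function of elasticity at most $\eta$.
\item[{\rm (2)}] Let $g$ be a cost function with $g(2)\geq(\eta+1)g(1)$, and let $\epsilon>0$. For some tree $G$ of maximum degree at most $k$, it is UG-hard to approximate $\CML(G^*,g)$ within $\alpha_k(\eta)-\epsilon$.
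\item[{\rm (3)}] For $k=3,4,5$, we have $\alpha_k(\eta)=2-8/(\eta+7)$. The number $\alpha_\infty(\eta)$ is the unique $\alpha\in(1,2)$ with
\begin{equation}\label{eqn:infty}
\eta-1=\frac{2(\alpha-1)}{2-\alpha}\left(2+\sqrt{4-\frac2\alpha}\right).
\end{equation}
\end{itemize}
\end{Thm}

For $g(t)=t^p$ with $p>1$, both (1) and (2) apply with $\eta=2^p-1$, which gives (\ref{eqn:intro}). For $p=2$, equation (\ref{eqn:infty}) becomes $(\alpha-1)\sqrt{4-2/\alpha}=4-3\alpha$. Squaring gives $5\alpha^3-14\alpha^2+8\alpha+2=0$, with $1<\alpha<4/3$.

The second result covers every cost function. For an integer $t\geq1$, put
\[
\rho_t:=\frac{g(t+1)-2g(t)+g(t-1)}{g(t)}.
\]
Let $\rho$ be the supremum of $\rho_t$ over all $t\geq1$, and $\rho_{\odd}$ the supremum over odd $t$. We read a fraction with infinite denominator as zero.

\begin{Thm}\label{thm:general}
Let $g$ be a cost function, and let $\epsilon>0$.
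\begin{itemize}
\item[{\rm (1)}] On all trees $G$, $\CML(G^*,g)$ is approximable in polynomial time within $2-2/(\rho_{\odd}+2)$. For some $G$ of maximum degree three, it is UG-hard to approximate within $2-8/(\rho_{\odd}+8)-\epsilon$.
\item[{\rm (2)}] On all bicolored trees $T$, $\CML(T,g)$ is approximable in polynomial time within $2-1/(2\rho+6)$. For some $T$ of maximum degree three, it is UG-hard to approximate within $2-8/(\rho+8)-\epsilon$.
\end{itemize}
\end{Thm}

Since $\rho_t+1\leq g(t+1)/g(t)\leq\rho_t+2$, this yields the two criteria for improving the factor $2$ stated in the introduction.

In Section~\ref{subsec:markov}, we define $\alpha_k(\eta)$ and give the rounding. In Section~\ref{subsec:lower}, we show that the rounding is optimal, and finish the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:general} is proved in Section~\ref{subsec:general}. Section~\ref{subsec:additional} deals with a fixed tree.

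We use the following terms for a rooted tree. The {\em children} of an edge $e$ are the edges going down from its lower end. For an orientation $\sigma$, put $X_e:=1$ if $\sigma$ moves the midpoint of $e$ away from the root, and $X_e:=0$ otherwise.

\subsection{Markov rounding}\label{subsec:markov}

Rounding toward the root has $X_e=0$ for all $e$. By (\ref{eqn:marginal}), a ratio below $2$ requires $X_e=1$ with positive probability. Two adjacent edges then move apart in one of two ways: a child goes down while its parent goes up, or two siblings both go down. Making children copy their parent prevents the first event, but makes the second more likely. We choose the strength of copying so as to balance the two.

Let $c:=\eta-1$ and $\nu:=k-1$. For finite $k$, let $\psi:[0,1]\to[0,1]$ be the piecewise linear interpolation of the values
\[
\psi(j/\nu):=\frac{j(j-1)}{\nu(\nu-1)}\quad(j=0,1,\ldots,\nu).
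\]
For $k=\infty$, let $\psi(\lambda):=\lambda^2$. In both cases $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. For $\alpha\in[1,2)$, put
\begin{equation}\label{eqn:param}
q:=1-\frac\alpha2,\qquad r:=\frac{\alpha-1}{c},\qquad\lambda_1:=1-\frac rq,\qquad\lambda_0:=\frac r{1-q}.
\end{equation}
Consider the conditions
\begin{equation}\label{eqn:balance}
0<r<q(1-q),\qquad q\,\psi(\lambda_1)+(1-q)\,\psi(\lambda_0)=2r.
\end{equation}
The first condition gives $0<\lambda_0<q<\lambda_1<1$.

A solution exists. Indeed, $q(1-q)-r$ decreases in $\alpha$ and vanishes at some $\alpha_0\in(1,2)$. At $\alpha=1$, the two sides of the equation in (\ref{eqn:balance}) are $1/2$ and $0$. At $\alpha=\alpha_0$, we have $\lambda_0=\lambda_1=q$, and the left side is $\psi(q)\leq q<2q(1-q)=2r$. By continuity there is a solution in $(1,\alpha_0)$.

Fix any solution $\alpha$. We will see in Section~\ref{subsec:lower} that it is unique, and we denote it by $\alpha_k(\eta)$.

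\begin{description}
\item[Markov rounding:]
\item[Input:] A tree $G$ of maximum degree at most $k$.
\item[Step 1:] Root $G$ at a leaf. For the edge $e$ at the root, set $X_e=1$ with probability $q$, and $X_e=0$ otherwise.
\item[Step 2:] Visit the edges $e$ from the top down. Put $\lambda:=\lambda_{X_e}$, and determine the values of the children of $e$ with fresh randomness as follows.
\begin{itemize}
\item If $k=\infty$, each child independently receives $1$ with probability $\lambda$.
\item If $k<\infty$, add dummy children so that there are exactly $\nu$. Draw $j\in\{\lfloor\nu\lambda\rfloor,\lceil\nu\lambda\rceil\}$ with mean $\nu\lambda$. A uniformly random set of $j$ children receives $1$.
\end{itemize}
The other children receive $0$.
\end{description}

\begin{Lem}\label{lem:upper}
The resulting orientation $\sigma$ satisfies (\ref{eqn:marginal}), and is $\alpha$-good for every cost function $g$ of elasticity at most $\eta$.
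\end{Lem}

\begin{proof}
In Step 2, a given child receives $1$ with probability $\lambda$, and two given children both receive $1$ with probability $\psi(\lambda)$. Since $q\lambda_1+(1-q)\lambda_0=q$, induction gives $\EE X_e=q$ for all $e$. This proves (\ref{eqn:marginal}).

For distinct edges $e,e'$, put $\xi(e,e'):=d(\sigma(e),\sigma(e'))-d(e,e')\in\{-1,0,1\}$. Let $\varphi(t):=t+ct^+$. In the notation of (\ref{eqn:move}), $\varphi(\xi)=Y+Y'-1+cYY'$. We claim that
\begin{equation}\label{eqn:adjacent}
\EE\,\varphi(\xi(e,e'))=\alpha-1\quad\mbox{for adjacent edges }e,e'.
\end{equation}
If $e'$ is a child of $e$, then $Y=1-X_e$ and $Y'=X_{e'}$. The expectation is $c(1-q)\lambda_0=cr=\alpha-1$. If $e,e'$ are siblings, then $Y=X_e$ and $Y'=X_{e'}$. By (\ref{eqn:balance}), the expectation is $2q-1+2cr=\alpha-1$.

Now let $D:=d(e,e')\geq1$, and let $e=e_0,e_1,\ldots,e_D=e'$ be the consecutive edges of a path. Embed this path in the real line with the midpoint of $e_i$ at $i$. Then $\sigma(e_i)$ lies at $i\pm1/2$, so these points are in nondecreasing order. Hence $\xi(e,e')=\sum_{i=1}^D\xi(e_{i-1},e_i)$. Since $\varphi$ is subadditive, (\ref{eqn:adjacent}) gives
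\[
\EE\,\varphi(\xi(e,e'))\leq D(\alpha-1).
\]
On the other hand,
\[
g(D+\xi)\leq g(D)\,(1+\varphi(\xi)/D)\quad(\xi=-1,0,1).
\]
For $\xi=1$ this is the bound on the elasticity. For $\xi=-1$ it follows from convexity and $g(0)=0$. Taking expectations yields (\ref{eqn:good}) for $e,e'$. All other pairs are covered by (\ref{eqn:marginal}).
\end{proof}

The terms $f_{iz}$ need only (\ref{eqn:marginal}). Thus (\ref{eqn:round}) holds, and Theorem~\ref{thm:main}~(1) follows from Theorem~\ref{thm:hirai}~(1).

\subsection{Lower bound from complete trees}\label{subsec:lower}

We keep the solution $\alpha$ and the numbers (\ref{eqn:param}). For $h\geq2$, let $G_h$ be the complete rooted $\nu$-ary tree whose edges form levels $0,1,\ldots,h$. If $k=\infty$, use the complete $h$-ary tree instead. Below, $o(1)$ refers to $h\to\infty$.

\begin{Lem}\label{lem:lower}
If a cost function $g$ satisfies $g(2)\geq(\eta+1)g(1)$, then $\alpha(G_h^*,g)\geq\alpha-o(1)$.
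\end{Lem}

\begin{proof}
Normalize $g(1)=1$. Let $\alpha':=\alpha(G_h^*,g)$, and take an $\alpha'$-good random orientation. We may assume $\alpha'\leq\alpha$.

We average over the tree, giving the same weight to each level. Independently of the orientation, choose a uniformly random level in $\{0,\ldots,h-1\}$, a uniformly random edge $e$ of this level, and a uniformly random ordered pair $e',e''$ of distinct children of $e$. Put $X:=X_e$, and let $U$ be the fraction of children of $e$ having value $1$. Define
\[
\tilde q:=\EE X,\qquad\tilde r:=\EE(1-X)X_{e'}=\EE(1-X)U,\qquad\tilde s:=\EE X_{e'}X_{e''}.
\]
The edge $e'$ is uniform in a uniformly random level in $\{1,\ldots,h\}$. Therefore
\begin{equation}\label{eqn:shift}
\EE U=\EE X_{e'}=\EE X_{e''}=\tilde q+o(1),\qquad\EE X(1-U)=\tilde r+o(1).
\end{equation}

For adjacent edges, (\ref{eqn:move}) shows that the rounded cost is at least $Y+Y'+cYY'$. Apply (\ref{eqn:marginal}) to $e$, and (\ref{eqn:good}) to the pairs $e,e'$ and $e',e''$. We get
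\begin{equation}\label{eqn:three}
\tilde q\geq1-\alpha'/2,\qquad1+c\tilde r\leq\alpha'+o(1),\qquad2\tilde q+c\tilde s\leq\alpha'+o(1).
\end{equation}
Since $\alpha'\leq\alpha$, the first two inequalities give $\tilde q\geq q$ and $\tilde r\leq r+o(1)$.

We next bound $\tilde s$ from below. For finite $k$, we have $\tilde s=\EE\,\psi(U)$. For $k=\infty$, we have
\[
\tilde s=\EE\left(U^2-\frac{U(1-U)}{h-1}\right)=\EE\,\psi(U)-o(1).
\]
For $i=0,1$, let $A_i$ be an affine function with $A_i\leq\psi$ on $[0,1]$ and $A_i(\lambda_i)=\psi(\lambda_i)$. Let $m_i$ be its slope. Since $\psi$ is convex and nondecreasing and $0<\lambda_0<\lambda_1<1$, we have
\[
0\leq m_0\leq m_1,\qquad A_0(0)\leq0\leq A_1(1).
\]
Pointwise,
\[
\psi(U)\geq X\bigl(A_1(1)-m_1(1-U)\bigr)+(1-X)\bigl(A_0(0)+m_0U\bigr).
\]
By (\ref{eqn:shift}), this implies $\tilde s\geq\Lambda(\tilde q,\tilde r)-o(1)$, where
\[
\Lambda(x,y):=A_1(1)\,x+A_0(0)\,(1-x)-(m_1-m_0)\,y.
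\]
The function $\Lambda$ is nondecreasing in $x$ and nonincreasing in $y$. By (\ref{eqn:param}) and (\ref{eqn:balance}),
\[
\Lambda(q,r)=qA_1(\lambda_1)+(1-q)A_0(\lambda_0)=2r.
\]
Hence $\tilde s\geq2r-o(1)$. The last inequality of (\ref{eqn:three}) now gives
\[
\alpha'\geq2q+2cr-o(1)=\alpha-o(1).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main}~(2) follows from Lemma~\ref{lem:lower} and Theorem~\ref{thm:principle}~(2).

Take $g(t)=t^p$ with $2^p=\eta+1$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, any solution of (\ref{eqn:balance}) equals the supremum of $\alpha(G^*,g)$ over trees $G$ of maximum degree at most $k$. So the solution is unique. By (\ref{eqn:round}) and Theorem~\ref{thm:principle}~(1), it is also the integrality gap of the L-convex relaxation for $t^p$ on these trees. This last statement needs no complexity assumption.

\paragraph{Proof of Theorem~\ref{thm:main} (3).}
It suffices to verify (\ref{eqn:balance}). Let $k\leq5$ and $\alpha=2-8/(\eta+7)$. Then
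\[
q=\frac4{\eta+7},\qquad r=\frac q4<q(1-q),\qquad\lambda_1=\frac34,\qquad\lambda_0=\frac1{\eta+3}<\frac14.
\]
For each of $\nu=2,3,4$, we have $\psi(3/4)=1/2$ and $\psi(\lambda_0)=0$. Thus both sides of the equation are $q/2$.

Let $k=\infty$. The right side of (\ref{eqn:infty}) increases from $0$ to $\infty$ on $(1,2)$, so (\ref{eqn:infty}) has a unique solution $\alpha$. Put $w:=\sqrt{4-2/\alpha}\in(1,2)$. Then $4-w^2=1/(1-q)$, and (\ref{eqn:infty}) says that
\[
r=\frac q{2+w}=q(1-q)(2-w).
\]
Hence $0<r<q(1-q)$ and $\lambda_1-\lambda_0=w-1$. Using $q/(1-q)=3-w^2$, we obtain
\[
q\lambda_1^2+(1-q)\lambda_0^2=q^2+q(1-q)(w-1)^2=q(1-q)(4-2w)=2r.
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Arbitrary cost functions}\label{subsec:general}

Here we prove Theorem~\ref{thm:general}. Both lower bounds follow from Theorem~\ref{thm:principle}~(2) and the next lemma.

\begin{Lem}\label{lem:tripod}
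For every integer $D\geq1$, there are bicolored trees $T_h$ of maximum degree three with
\[
\alpha(T_h,g)\geq2-\frac8{\rho_D+8}-o(1).
\]
If $D$ is odd, then each $T_h$ is of the form $G^*$.
\end{Lem}

\begin{proof}
Take the complete binary tree with edge levels $0,\ldots,h$. Replace each edge by a path with $2D$ edges, and color the resulting tree $T_h$ so that the middle vertices of these paths are white. If $D$ is odd, all original vertices are black, so all white vertices have degree two. Identify each original edge with the middle vertex of its path. Adjacent original edges are then at distance $D$.

Let $\alpha':=\alpha(T_h,g)$, and take an $\alpha'$-good random orientation. Choose an original edge $e$ and its children $e',e''$ as in the proof of Lemma~\ref{lem:lower}. Put $Z:=(1-X_e)+X_{e'}+X_{e''}$. By (\ref{eqn:shift}) and (\ref{eqn:marginal}),
\[
\EE Z=1+\EE X_e+o(1)\geq2-\alpha'/2-o(1).
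\]
Let $\theta:=1-g(D-1)/g(D)\in[0,1]$. For $Y,Y'\in\{0,1\}$, we have
\[
g(D-1+Y+Y')/g(D)=1+\theta\,(Y+Y'-1)+\rho_D\,YY'.
\]
Sum (\ref{eqn:good}) over the three pairs in $\{e,e',e''\}$. Using $\binom Z2\geq Z-1$ and $1-\alpha'\leq0$, we get
\[
3\alpha'\geq3+\theta\,\EE(2Z-3)+\rho_D\,\EE\binom Z2
\geq3+(1-\alpha')+\rho_D\left(1-\frac{\alpha'}2\right)-o(1).
\]
Solving for $\alpha'$ gives the claim.
\end{proof}

For the upper bounds we may assume that the relevant supremum is finite, since otherwise the claimed ratio is $2$. Let $x^*$ be a minimizer of $\bar\omega$.

\paragraph{Upper bound in (1).}
Let $\sigma_0$ be the rounding toward a fixed vertex of $G$. For $i=1,2$, let $\sigma_i$ send every edge to its end in the $i$th class of the bipartition of $G$. Put $\beta:=\rho_{\odd}/(\rho_{\odd}+2)$. Choose $\sigma_0$ with probability $\beta$, and each of $\sigma_1,\sigma_2$ with probability $(1-\beta)/2$. Then (\ref{eqn:marginal}) holds with $\alpha=1+\beta$.

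Consider two edges at distance $D\geq1$. Under $\sigma_0$ their distance does not increase. Under $\sigma_1$ and $\sigma_2$ it becomes even. By (\ref{eqn:move}), it stays $D$ if $D$ is even. If $D$ is odd, it becomes $D-1$ under one of the two and $D+1$ under the other. So the expected cost is at most
\[
\bigl(1+(1-\beta)\rho_{\odd}/2\bigr)\,g(D)=(1+\beta)\,g(D).
\]
By (\ref{eqn:round}), the best of the three points $\sigma_i(x^*)$ has ratio at most $1+\beta=2-2/(\rho_{\odd}+2)$.

\paragraph{Upper bound in (2).}
Write $\bar\omega=P+R$, where $P$ is the sum of the terms $g_{ij}(d(x_i,x_j))$ for which $x_i^*$ and $x_j^*$ are distinct white vertices. Rounding $x^*$ toward a vertex gives a point $x'$ with
\begin{equation}\label{eqn:first}
\omega(x')\leq P(x^*)+2R(x^*)\leq2\min\omega-P(x^*).
\end{equation}

On ${\cal F}(x^*)\cap B^n$, every nonconstant term of $R$ has one of two forms. It may be a nonnegative constant plus a nonnegative multiple of $[x_i\neq z]$, where $z$ is a neighbor of the white vertex $x_i^*$. Or it may be a nonnegative multiple of $[x_i\neq x_j]$, where $x_i^*=x_j^*\in W$. So, up to a nonnegative constant, $R$ is a sum of multiway cut objectives on disjoint sets of variables. There is one for each white vertex, with its neighbors as terminals.

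Apply the $3/2$-approximation algorithm for multiway cut~\cite{CKR} to each of them, and let $x''$ be the result. By Theorem~\ref{thm:hirai}~(3), $R(x'')\leq(3/2)\min\omega$. Each distance in $P$ increases by at most one, and $g(t+1)\leq(\rho+2)g(t)$ for $t\geq1$. Hence
\begin{equation}\label{eqn:second}
\omega(x'')\leq(3/2)\min\omega+(\rho+2)P(x^*).
\end{equation}
Add $\rho+2$ times (\ref{eqn:first}) to (\ref{eqn:second}), and divide by $\rho+3$. This shows that the better of $x',x''$ has ratio at most $2-1/(2\rho+6)$. The proof of Theorem~\ref{thm:general} is complete.

\begin{Rem}[Sharpness]
Neither bound in Theorem~\ref{thm:general}~(1) can be improved as a function of $\rho_{\odd}$, assuming the UGC and ${\rm NP}\not\subseteq{\rm BPP}$.

For $t^p$ with $p>1$, we have $\rho_{\odd}=\rho_1=2^p-2$. So the hardness factor for degree three is attained by Theorem~\ref{thm:main}.

For the approximation ratio, let $g(1)=1$, $g(2)=2+c$ and $g(3)=M$, and let $g$ be affine on $[2,\infty)$, where $c>0$ and $M$ is large. Then $\rho_{\odd}=c$. Use the notation of the proof of Lemma~\ref{lem:lower} on the binary tree, and let $f$ be a random child of $e''$. Both $e$ and $e'$ are at distance $2$ from $f$. By (\ref{eqn:good}), each of the events $\{X_e=0,X_f=1\}$ and $\{X_{e'}=X_f=1\}$ has probability at most $2g(2)/M$. Hence, as $h,M\to\infty$,
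\[
\tilde q-o(1)\leq\Pr[X_f=1]\leq\Pr[X_e=1,X_{e'}=0]+o(1)=\tilde r+o(1).
\]
The first two inequalities of (\ref{eqn:three}) give $\alpha'\geq1+c(1-\alpha'/2)-o(1)$. That is, $\alpha'\geq2-2/(c+2)-o(1)$.
\end{Rem}

\subsection{Additional results and remarks}\label{subsec:additional}

\subsubsection{A fixed tree with unrestricted costs}

If the tree is fixed and the costs are not, then the threshold depends only on the number of leaves. For a star, this is essentially the known threshold for vertex cover in $\ell$-colored graphs; see Example~\ref{ex:vc} and~\cite{Hochbaum,KMTV}.

\begin{Prop}
Let $G$ be a tree with $\ell\geq3$ leaves. The location problem on $G^*$ has a polynomial time $(2-2/\ell)$-approximation algorithm. For every $\epsilon>0$ and every sufficiently large $p$, it is UG-hard to approximate $\CML(G^*,t^p)$ within $2-2/\ell-\epsilon$.
\end{Prop}

\begin{proof}
Round toward a uniformly random leaf. Both sides of an edge contain a leaf, so (\ref{eqn:marginal}) holds with $\alpha=2-2/\ell$. No distance between midpoints increases. Hence (\ref{eqn:round}) applies, and we may take the best leaf.

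Conversely, let $\sigma$ be $\alpha'$-good for $t^p$, where $\alpha'\leq2$. For each leaf $z$, let $S_z$ be the event that the edge at $z$ is sent to $z$. By (\ref{eqn:marginal}), $\Pr[S_z]\geq1-\alpha'/2$. If the edges at distinct leaves $z,z'$ are at distance $D$, then (\ref{eqn:good}) gives $\Pr[S_z\cap S_{z'}]\leq2(D/(D+1))^p$. This tends to zero as $p\to\infty$. The inequality
\[
1\geq\sum_z\Pr[S_z]-\sum_{\{z,z'\}}\Pr[S_z\cap S_{z'}]
\]
then gives $\alpha'\geq2-2/\ell-\epsilon/2$ for large $p$. Apply Theorem~\ref{thm:principle}~(2).
\end{proof}

\subsubsection{Exact minimization}

By the dichotomy theorem of Thapper and \v{Z}ivn\'y~\cite{TZ}, for a rational-valued cost function $g$ the problem $\CML(G^*,g)$ is either polynomial or NP-hard. Orientations make the boundary explicit, without the UGC. Let $H$ be the graph on the edge set of $G$ in which distinct $e,f$ are joined, with length $d(e,f)$, whenever $\rho_{d(e,f)}>0$.

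\begin{Prop}
Let $G$ be a tree and $g$ a rational-valued cost function. If every cycle of $H$ has even total length, then $\alpha(G^*,g)=1$ and $\CML(G^*,g)$ is solvable in polynomial time. Otherwise it is NP-hard.
\end{Prop}

\begin{proof}
Name the ends $e^0,e^1$ of each edge according to the bipartition of $G$. Let $e\neq f$, $D:=d(e,f)$ and $\xi:=d(e^i,f^j)-D$. By (\ref{eqn:move}), $\xi$ is a function of $i$ plus a function of $j$, and it changes sign when both $i$ and $j$ are flipped. By parity, $\xi^2=[i+j\not\equiv D\pmod2]$. Moreover,
\begin{equation}\label{eqn:taylor}
g(D+\xi)=g(D)+\tfrac12\bigl(g(D+1)-g(D-1)\bigr)\,\xi+\tfrac12\rho_D\,g(D)\,\xi^2.
\end{equation}

Suppose that all cycles have even length. Then there are $i_e\in\{0,1\}$ with $i_e+i_f\equiv d(e,f)\pmod2$ for all edges $ef$ of $H$. Choose the orientation $e\mapsto e^{i_e}$ or its reverse with equal probability. By (\ref{eqn:taylor}), this is $1$-good. So one of the two roundings of $x^*$ is optimal.

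Suppose that $e_0,e_1,\ldots,e_m=e_0$ is a cycle of odd length. A large multiple of $g(d(x,e^0))+g(d(x,e^1))$ confines a variable $x$ to $\{e^0,e^1\}$. On this set, nonnegative combinations of the two summands give every function up to an additive constant. So we can cancel the linear term of (\ref{eqn:taylor}), and express the penalty $\xi^2$, up to a constant, for every edge of $H$.

Chain these penalties along the cycle, using $m+1$ variables. The first and last variables lie on $e_0$. The minimum over the intermediate variables is $0$ if these two differ, and $1$ if they agree. Using one such chain for each edge of a given graph, we obtain a reduction from maximum cut.
\end{proof}

This criterion covers the three tractable cases in the introduction. It also shows that the problem with squared distances is NP-hard on every tree other than a path, since three edges at a common vertex form a cycle of length three in $H$.

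\begin{thebibliography}{99}
\small

\bibitem{BHPZ}
J. Brakensiek, N. Huang, A. Potechin, and U. Zwick,
Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes,
preprint, 2026, arXiv:2603.28700.

\bibitem{CKR}
G. C\u{a}linescu, H. Karloff, and Y. Rabani,
An improved approximation algorithm for multiway cut,
{\em Journal of Computer and System Sciences} {\bf 60} (2000), 564--574.

\bibitem{CM}
D. Chakarov and Y. Makarychev,
An integrality-gap lower bound of 1.2325 for minimum multiway cut,
preprint, 2026, arXiv:2611.06957.

\bibitem{CKKRS}
S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar,
On the hardness of approximating multicut and sparsest-cut,
{\em Computational Complexity} {\bf 15} (2006), 94--114.

\bibitem{DFL}
P. M. Dearing, R. L. Francis, and T. J. Lowe,
Convex location problems on tree networks,
{\em Operations Research} {\bf 24} (1976), 628--642.

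\bibitem{EVW}
A. Ene, J. Vondr\'ak, and Y. Wu,
Local distribution and the symmetry gap: approximability of multiway partitioning problems,
in: {\em Proceedings of SODA 2013}; full version arXiv:1503.03905.

\bibitem{H}
H. Hirai,
L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem,
{\em Discrete Optimization} {\bf 18} (2015), 1--37; arXiv:1411.4444.

\bibitem{Hochbaum}
D. S. Hochbaum,
Efficient bounds for the stable set, vertex cover and set packing problems,
{\em Discrete Applied Mathematics} {\bf 6} (1983), 243--254.

\bibitem{Ishikawa}
H. Ishikawa,
Exact optimization for Markov random fields with convex priors,
{\em IEEE Transactions on Pattern Analysis and Machine Intelligence} {\bf 25} (2003), 1333--1336.

\bibitem{KKL}
J. Kahn, G. Kalai, and N. Linial,
The influence of variables on Boolean functions,
in: {\em Proceedings of FOCS 1988}, 68--80.

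\bibitem{KKSTY}
D. R. Karger, P. Klein, C. Stein, M. Thorup, and N. E. Young,
Rounding algorithms for a geometric embedding of minimum multiway cut,
{\em Mathematics of Operations Research} {\bf 29} (2004), 436--461.

\bibitem{Khot}
S. Khot,
On the power of unique 2-prover 1-round games,
in: {\em Proceedings of STOC 2002}, 767--775.

\bibitem{KR}
S. Khot and O. Regev,
Vertex cover might be hard to approximate to within $2-\epsilon$,
{\em Journal of Computer and System Sciences} {\bf 74} (2008), 335--349.

\bibitem{Kolen}
A. W. J. Kolen,
{\em Tree Network and Planar Rectilinear Location Theory},
CWI Tract 25, Amsterdam, 1986.

\bibitem{KMTV}
A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi,
On LP-based approximability for strict CSPs,
in: {\em Proceedings of SODA 2011}.

\bibitem{MNRS}
R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz,
SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling,
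in: {\em Proceedings of STOC 2008}, 11--20.

\bibitem{OD}
R. O'Donnell,
{\em Analysis of Boolean Functions},
Cambridge University Press, 2014.

\bibitem{UGT}
OpenAI,
The Unique Games Theorem,
preprint, September 2026, github.com/openai/math.

\bibitem{TZ}
J. Thapper and S. \v{Z}ivn\'y,
The complexity of finite-valued CSPs,
{\em Journal of the ACM} {\bf 63} (2016), Article 37.

\end{thebibliography}
\end{document}
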